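# Beyond the Clean Image: Sharp Limits on Causal Minimality at Noisy Diffusion Timesteps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2025) give conditions under which a sparse selection graph identifies nonlinear visual concepts from clean images. They then look for such a graph among features of noisy diffusion states. We ask at how many noise levels a representation with the true graph can exist. For complete selection variables and regular data, we show that at any such level every learned concept is a function of one linear projection of the noisy image. If the image has $N$ dimensions and one of its $n$ concepts is nonlinear, there are at most $N-n$ such levels. This bound is attained for every graph and every prescribed set of $N-n$ levels. Typical concepts fare worse: for any smooth positive data density, and outside a discrete set of levels, a complete selection variable with one generic parent needs $N$ parents after noising. We also give a version of the obstruction for selection variables with finitely many values.

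## 1 Introduction

Interpretability methods for diffusion models assign meanings to features computed at particular timesteps. Kong et al. (2025) propose a causal foundation for this practice. In their hierarchical selection model, each high-level variable is an effect of a few lower-level concepts. Their theorem states that a sparsity constraint identifies these concepts one by one, however nonlinear the decoder.

That theorem concerns the clean image $X$. The accompanying experiments use features of noisy images $X_t$ at three timesteps. Extending the theorem to these features requires, at the least, that some representation of $X_t$ have the true sparse graph.

We study two questions. *When* does a selection graph survive the addition of Gaussian noise? And *how dense* must a representation be when it does not?

The first question has a sharp answer under the conditions of Section 4. Survival at a single noise level forces the learned features to be linear (Theorem 1). The true concepts may still be nonlinear, but each level at which the graph survives uses up one exogenous dimension of the image. There are therefore at most $N-n$ such levels, and we construct models that attain any prescribed set of this size (Theorem 2). If the concepts describe the whole image, so that $n=N$, a nonlinear model survives at no positive noise level.

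For the second question, we bound the number of parents from below by the dimension spanned by the smallest edits that change a concept. For a generic concept this dimension is $N$ (Theorem 3).

These three results use selection variables with infinitely many values. Quadratically many values in the number of parents already give an obstruction (Theorem 4). The number of values required by Kong et al. does not (Section 5).

## 2 Related Work

**Identifiability through sparsity.** Mechanism sparsity (Lachapelle et al., 2026) and comparison across classes (Zheng et al., 2025) identify latent variables under nonlinear mixing. Both accommodate Gaussian observation noise by the deconvolution argument of Khemakhem et al. (2020). That argument recovers the law of the clean data, and it remains valid here. It does not produce a feature of an individual noisy image, which is the object we study.

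**Concepts across noise levels.** Tinaz et al. (2025) and Pan et al. (2026) measure when concepts emerge during denoising. Wang et al. (2023) represent concepts by subspaces of score differences. Closest to our question, Bradley et al. (2025) show that score composition in a feature space persists across noise levels for orthogonal feature maps, and that this can fail for general ones. Their property is additivity of scores. Ours is sufficiency of a few features, for which we obtain necessary conditions at a single level and an exact count of exceptional levels.

**Rigidity under Gaussian smoothing.** Solutions of the heat equation with time-invariant level surfaces were classified by Alessandrini (1990) and Magnanini and Marini (2015). Those results assume that the same surfaces persist over a time interval. Theorem 1 uses one time, and the surfaces may change.

Our proofs borrow several classical ideas. The rank of conditional means is the basic tool of sliced inverse regression (Li, 1991). Lemma A.2 combines the concentration step of the Gärtner–Ellis theorem with two opposite limit functions, as in the splitting theorem of Cheeger and Gromoll (1971). The equation in Lemma A.4 goes back to Narumi's work on densities whose conditionals are location families (see Arnold et al., 1999). The dimension count uses rational Krylov spaces (Ruhe, 1984).

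## 3 Noisy Features as Selection Models

**Notations.** The image $X\in\mathbb R^N$, $N\ge2$, has a smooth positive density $p$. The concepts are $Z_i=z_i(X)$ for $i\in[n]$. We write $Z_S=(Z_i)_{i\in S}$, and $\partial_v$ for the derivative along $v$. A concept or feature is *linear* if it is a function of one linear form. A set of noise levels is *discrete* if it has no accumulation point in $[0,\infty)$.

**Selection mechanisms.** Our obstructions already arise in one layer of a hierarchy. Its selection variables, or *selectors*, $U_1,\dots,U_m$ are text variables or concepts of the level above. Each has a nonempty parent set $\mathrm{Pa}(j)\subseteq[n]$ with
$$U_j\perp X\mid Z_{\mathrm{Pa}(j)}.\tag{1}$$
We set $\mathrm{Ch}(i)=\{j:i\in\mathrm{Pa}(j)\}$.

**Connections to diffusion models.** Up to a deterministic rescaling, the state of a diffusion model is $X_t=X+\sqrt t\,\xi$, where $\xi$ is standard Gaussian and independent of $(X,U)$.

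**Definition 1 (Survival).** A *representation at level* $t>0$ is a smooth submersion $\hat z:\mathbb R^N\to\mathbb R^{\hat n}$ together with sets $\widehat{\mathrm{Pa}}(j)$ such that $\hat Z=\hat z(X_t)$ satisfies
$$U_j\perp X_t\mid \hat Z_{\widehat{\mathrm{Pa}}(j)}\quad\text{for all }j.\tag{2}$$
The graph *survives at level* $t$ if some representation has $\hat n=n$ and $\widehat{\mathrm{Pa}}=\mathrm{Pa}$.

**Why this formulation?** A feature of $X_t$ cannot equal a concept of $X$. It could still occupy the same place in the graph, and (2) is a consequence of doing so. We allow the encoder to be nonlinear and to change freely with $t$. We require no independence among the features or among the selectors, so our lower bounds also hold for stricter definitions.

## 4 Limits of Causal Minimality under Noise

**Condition 1.**

1. **Informativeness:** $z=(z_1,\dots,z_n)$ is a smooth submersion.
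2. **Sparse Connectivity:** for each $i$, $\mathrm{Ch}(i)\ne\emptyset$ and $\bigcap_{j\in\mathrm{Ch}(i)}\mathrm{Pa}(j)=\{i\}$.
3. **Completeness:** for each $j$, if $g$ is bounded and $\mathbb E[g(Z_{\mathrm{Pa}(j)})\mid U_j]=0$ a.s., then $g(Z_{\mathrm{Pa}(j)})=0$ a.s.
4. **Regularity:** $0<c\le|\nabla z_i|\le C$ for all $i$, and $-\log p(x)=Q(x)+o(|x|^2)$ as $|x|\to\infty$. Here $Q\ge0$ is continuous and $Q(rx)=r^2Q(x)$ for $r>0$.

**Interpreting Condition 1.** Informativeness holds whenever the concepts and $N-n$ exogenous variables generate the image through a diffeomorphism, as in Kong et al. (2025). Sparse Connectivity is their minimality condition.

Completeness is a stronger kind of variability than theirs. An example satisfying both is a selector consisting of conditionally independent Poisson counts with means $e^{Z_i}$, $i\in\mathrm{Pa}(j)$. The case $n=m=1$, $U_1=Z_1$ is also complete. There, survival means that one feature carries everything $X_t$ says about the concept.

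The gradient bounds hold for bi-Lipschitz decoders. The tail condition covers finite Gaussian mixtures, bounded data with any amount of added Gaussian noise, and heavy tails with $Q=0$.

**Theorem 1 (Surviving Features Are Linear).** *Assume Condition 1, and let the graph survive at level $t$ through $\hat z$. Then there are linearly independent vectors $v_1,\dots,v_n$ such that $\hat z_i(y)$ is a function of $\langle v_i,y\rangle$. Moreover, for each $i$ there are a smooth function $B_i$ and a Lipschitz function $w_i$, obtained from $z_i$ by a diffeomorphism of $\mathbb R$, with*
$$w_i(x+rv_i)=w_i(x)+r,\qquad -\partial_{v_i}\log p(x)+\frac{\langle v_i,x\rangle}{t}=B_i'(w_i(x))\tag{3}$$
*for all $x$ and $r$. For $n=1$, (3) is also sufficient for survival.*

**Proof sketch for Theorem 1.** Completeness and Sparse Connectivity force the posterior of each concept to vary in one direction only. Conditioning on extremely large and extremely small values of the concept gives two convex limit functions. Their gradients point in opposite directions, so their level sets are parallel hyperplanes. Restricting the density to lines normal to these hyperplanes gives (3).

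To measure nonlinearity, let
$$q=\max_i\dim\operatorname{span}\{\nabla z_i(x):x\in\mathbb R^N\}-1 .$$
Thus $q=0$ exactly when all concepts are linear.

**Theorem 2 (Sharp Number of Noise Levels).** *Assume Condition 1 and $q\ge1$. The graph survives at no more than*
$$\max\{0,\;N-n+1-q\}\le N-n$$
*noise levels.*

*Conversely, let $1\le q\le N-n$ and let $T\subset(0,\infty)$ have $N-n+1-q$ elements. There are $z$ and $p$, satisfying Informativeness and Regularity with this value of $q$, for which every concept is nonlinear and every graph, with any selection mechanisms, survives at every $t\in T$.*

**Proof sketch for Theorem 2.** Let $V$ be the span of the vectors $v_i$ over all surviving levels. The equations (3) force every $w_i$ to be affine along $V$, so $\dim V\le N-q$. The first level contributes $n$ dimensions to $V$. A resolvent identity for the Hessian of $\log p$ shows that each further level contributes at least one more. Section 5 gives the construction.

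We next bound the number of parents. Call $x-y$ a *minimal edit* of $z_i$ at $y$ if $x$ is the unique point nearest to $y$ on its level set of $z_i$. The *edit dimension* $\delta(z_i)$ is the maximum over $y$ of the dimension spanned by the minimal edits at $y$.

**Theorem 3 (Lower Bound on the Number of Parents).** *Assume only Informativeness and Completeness. For all $t$ outside a discrete set, every representation at level $t$ has*
$$|\widehat{\mathrm{Pa}}(j)|\ge\max_{i\in\mathrm{Pa}(j)}\delta(z_i)\quad\text{for all }j.$$
*There is a nonzero polynomial in the partial derivatives of orders $1,\dots,N$ such that $\delta(z_i)=N$ whenever this polynomial is nonzero for $z_i$ at some point.*

For finite alphabets we replace Completeness by a local condition. A selector has *second-order variability* if, at every value of its parents, the following holds for some finite list of events $A_1,\dots,A_M$. The vector $\pi=(\mathbb P(U_j\in A_l\mid Z_{\mathrm{Pa}(j)}=\cdot\,))_l$ is smooth, and its derivatives $\partial^\alpha\pi$, $1\le|\alpha|\le2$, are linearly independent at that value. With $k$ parents this is possible with $\binom{k+2}{2}$ values.

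**Theorem 4 (Finite Alphabets).** *Assume Informativeness, Sparse Connectivity and second-order variability of all selectors. If some concept is nonlinear, then representations with $|\widehat{\mathrm{Pa}}(j)|\le|\mathrm{Pa}(j)|$ for all $j$ exist only at a discrete set of levels.*

**Implications for text-to-image diffusion models.** The inequality in Theorem 4 is the sparsity constraint of Kong et al. For nonlinear concepts, it has no feasible point at a typical noise level. If every selector is complete and has a generic parent, Theorem 3 forces the complete bipartite graph. Every diffeomorphism of $X_t$ attains that graph, so minimality cannot choose among them. At the exceptional levels, Theorem 1 shows that a nonlinear encoder gains nothing over linear projections.

## 5 Constructions

**Attaining the bound in Theorem 2.** Put $k=|T|=N-n+1-q$. Write $x=(a,b,a')\in\mathbb R^k\times\mathbb R^q\times\mathbb R^{n-1}$, with $a'$ indexed by $2,\dots,n$. Let $h(b)=\sum_l\sin b_l$ and
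$$z_1=\langle\mathbf 1,a\rangle-h(b),\qquad z_i=z_1+a'_i\quad(i\ge2).$$
The gradients of each concept span $q+1$ dimensions. Together with $(a_2,\dots,a_k,b)$, the concepts form a bi-Lipschitz diffeomorphism.

Let $\Lambda=\operatorname{diag}(1,\dots,k)$ and $v_t=(\Lambda+I/t)^{-1}\mathbf 1$. The vectors $v_t$, $t\in T$, form a nonsingular Cauchy matrix. Hence some $\gamma$ satisfies $\langle\gamma,v_t\rangle=1$ for all $t\in T$. Set
$$p(x)\propto\exp\Big(-\tfrac12a^\top\Lambda a-\tfrac12|b|^2-\tfrac12|a'|^2+h(b)\langle\gamma,a\rangle\Big).$$
Regularity holds because $h$ is bounded.

Given $X_t=y$ and $b$, the vectors $a$ and $a'$ are independent Gaussians whose covariances depend only on $t$. Their means are $(\Lambda+I/t)^{-1}(y_a/t+h(b)\gamma)$ and $y_{a'}/(1+t)$. The conditional mean of $Z_1$ is therefore
$$\langle v_t,y_a\rangle/t+h(b)\big(\langle\gamma,v_t\rangle-1\big).$$
For $t\in T$ the second term vanishes. Given $X_t=y$ alone, $Z$ is then Gaussian with fixed covariance and mean
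$$\hat z_1(y)=\langle v_t,y_a\rangle/t,\qquad \hat z_i(y)=\hat z_1(y)+(y_{a'})_i/(1+t).$$
This $\hat z$ is a submersion, and the posterior of every subvector $Z_S$ depends only on $\hat z_S$. By (1), every graph survives.

**Attaining the bound in Theorem 3.** Let $X$ be standard Gaussian and $U_1=Z_1$. Let $z_1$ be a generic function of the first $k$ coordinates, so that $\delta(z_1)=k$. The first $k$ coordinates of $X_t$ give a representation with $k$ parents at every level.

**First-order variability gives no obstruction.** Let $\sigma$ be the logistic function. Let $U_j$ take the value $i\in\mathrm{Pa}(j)$ with probability $\sigma(Z_i)/|\mathrm{Pa}(j)|$, and the value $0$ otherwise. Its log-odds are a local diffeomorphism of its parents, which is the Sufficient Variability of Kong et al. The features $\hat z_i(y)=\mathbb E[\sigma(Z_i)\mid X_t=y]$ satisfy (2) with the true graph for every $t$.

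Now take $X$ standard Gaussian and any concepts with $|\nabla z_i-e_i|\le1/(2\sqrt n)$, where $e_i$ are coordinate vectors. Each $\nabla\hat z_i$ is a positive multiple of a weighted average of $\nabla z_i$, so $\hat z$ is a submersion. The graph thus survives at all levels, and some strengthening of Sufficient Variability is necessary for our lower bounds.

## 6 Conclusion

Under Condition 1, a selection graph can be realized on a noisy image only by linear features. If a concept is nonlinear, this can happen at no more noise levels than there are exogenous dimensions, and that bound is attained.

**Limitations:** Our results concern exact conditional independence and smooth features. They do not rule out useful approximate graphs, and they do not dispute identification from clean images. We do not know whether Regularity can be removed from Theorems 1 and 2.

## Appendix A: Proofs

Write $\mu(x)=p(x)e^{-|x|^2/2t}$ and $\theta=y/t$. For bounded Borel $g$, let
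$$G_g(y)=\mathbb E[g(X)\mid X_t=y]=\frac{\int g\,e^{\langle\theta,x\rangle}\mu\,dx}{\int e^{\langle\theta,x\rangle}\mu\,dx}.$$
This function is real-analytic in $(y,t)$ for $t>0$. For a set $S$ of positive measure, differentiation gives a form of Tweedie's formula:
$$t\,\nabla\log G_{1_S}(y)=\mathbb E[X\mid X_t=y,\,X\in S]-\mathbb E[X\mid X_t=y].\tag{4}$$

### A.1 Proof for Theorem 1

**Lemma A.1 (Posterior Gradients).** *Fix a representation at level $t$, a selector $U_j$ and an event $A$. For $g(x)=\mathbb P(U_j\in A\mid X=x)$,*
$$\nabla G_g(y)\in\operatorname{span}\{\nabla\hat z_a(y):a\in\widehat{\mathrm{Pa}}(j)\}\quad\text{for all }y.$$
*Under Completeness, this holds for every bounded Borel function $g$ of $z_{\mathrm{Pa}(j)}$.*

*Proof.* For the first kind of $g$, we have $G_g(X_t)=\mathbb P(U_j\in A\mid X_t)$. By (2), this is a.s. a function of $\hat Z_{\widehat{\mathrm{Pa}}(j)}$. By (1), Completeness and Hahn–Banach, such $g$ span a dense subspace of $L^1$ of the law of $Z_{\mathrm{Pa}(j)}$. Conditional expectation is continuous in $L^1$, so the property extends to the second kind of $g$.

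Complete $\hat z_{\widehat{\mathrm{Pa}}(j)}$ to local coordinates. A continuous function that is a.e. equal to a function of the first coordinates does not depend on the others. ∎

In the next two lemmas, $z$ is a single concept and $\varphi$ ranges over bounded Borel functions on $\mathbb R$.

**Lemma A.2 (Splitting).** *Assume Regularity. Suppose that at each $y$ the vectors $\nabla G_{\varphi\circ z}(y)$ are pairwise parallel. Then there is a unit vector $v$ such that all $G_{\varphi\circ z}$ are functions of $\langle v,y\rangle$, not all constant. Moreover, $z(x+rv)\to\pm\infty$ as $r\to\pm\infty$, for every $x$.*

*Proof.* **Step 1: extreme values of the concept.** Let $\rho=(Q+|x|^2/2t)^{1/2}$. This function is continuous, positively homogeneous of degree one and comparable to $|x|$. We have $-\log\mu=\rho^2+o(|x|^2)$.

For $d>0$, let $s_d^+$ and $s_d^-$ be the maximum and minimum of $z$ on $\{\rho\le d\}$. Put $S_d^+=\{z\ge s_d^+\}$ and $S_d^-=\{z\le s_d^-\}$. The unit-speed gradient flow changes $z$ at rate at least $c$, which gives three facts.

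- (a) $\rho\ge d$ on $S_d^\pm$, because $z$ has no local extrema.
- (b) $\pm(s_d^\pm-z(0))\ge c_1d$ for some $c_1>0$, by flowing from the origin.
- (c) $S_d^\pm$ contains a ball of radius $c/C$ centered within distance one of $\{\rho\le d\}$, by flowing for unit time from an extremizer.

Let $L_d^\pm(\theta)=\int_{S_d^\pm}e^{\langle\theta,x\rangle}\mu\,dx$. By (c) and the tail condition, for each $\varepsilon>0$ and locally uniformly in $\theta$,
$$L_d^\pm(\theta)\ge e^{-d^2-o(d^2)},\qquad \int_{\rho\ge(1+\varepsilon)d}(1+|x|)e^{\langle\theta,x\rangle}\mu\,dx\le e^{-(1+\varepsilon)^2d^2+o(d^2)}.\tag{5}$$

**Step 2: two convex limits.** Let $\nu^\pm_{d,\theta}$ be the law of $X/d$ given $X_t=t\theta$ and $X\in S_d^\pm$. The function
$$u_d^\pm(\theta)=d^{-1}\log\big(L_d^\pm(\theta)/L_d^\pm(0)\big)$$
is convex, and its gradient is the mean of $\nu_{d,\theta}^\pm$. By (5), these gradients are locally bounded as $d\to\infty$. Any sequence $d\to\infty$ thus has a subsequence along which $u_d^\pm\to u^\pm$ locally uniformly. We work along it.

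Let $\Omega$ be the full-measure set on which both convex limits are differentiable, and put $a^\pm=\nabla u^\pm$. Fix $\theta\in\Omega$, a unit vector $e$ and $\varepsilon>0$. Dropping the superscripts, Markov's inequality gives, for $\eta>0$,
$$\nu_{d,\theta}\{x:\langle e,x-a\rangle\ge\varepsilon\}\le\exp\Big(d\big[u_d(\theta+\eta e)-u_d(\theta)-\eta\langle e,a\rangle-\eta\varepsilon\big]\Big).$$
For small fixed $\eta$ the bracket has a negative limit. So $\nu^\pm_{d,\theta}$ converges to the point mass at $a^\pm(\theta)$, and by (5) its mean converges to $a^\pm(\theta)$.

By (a) and (5), $\rho(a^\pm)=1$. The point $da^\pm$ lies within $o(d)$ of $S_d^\pm$. Hence (b) and the Lipschitz bound give
$$\pm z(da^\pm)\ge c_1d-o(d).\tag{6}$$
In particular $a^+\ne a^-$.

Apply (4) to $S_d^\pm$, divide by $d$ and pass to the limit. By hypothesis, $a^+(\theta)$ is parallel to $a^-(\theta)$ and to every $\nabla G_{\varphi\circ z}(t\theta)$. Each ray from the origin meets $\{\rho=1\}$ once. Therefore $a^-(\theta)$ is a negative multiple of $a^+(\theta)$.

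**Step 3: the direction is constant.** Let $\theta,\theta'\in\Omega$ and $e=\theta'-\theta$. Monotonicity of $\nabla u^-$ gives the middle implication in
$$\langle a^+(\theta),e\rangle<0\ \Rightarrow\ \langle a^-(\theta),e\rangle>0\ \Rightarrow\ \langle a^-(\theta'),e\rangle>0\ \Rightarrow\ \langle a^+(\theta'),e\rangle<0.$$
By convexity, the last inequality implies $u^+(\theta')<u^+(\theta)$. By density of $\Omega$, the sublevel set $\{u^+\le u^+(\theta)\}$ contains the half-space $\{\langle a^+(\theta),\cdot-\theta\rangle\le0\}$. Convexity gives the reverse inclusion.

Sublevel sets are nested, so these half-spaces share one unit normal $v$. Hence all $\nabla G_{\varphi\circ z}$ are parallel to $v$, on a dense set and so everywhere. They do not all vanish, since $a^+\ne0$. Thus the line $\mathbb Rv$ does not depend on the subsequence.

Let $a,a'$ be the two points of this line with $\rho=1$. Every sequence $d\to\infty$ has a subsequence satisfying (6). So for all large $d$, the numbers $z(da)$ and $z(da')$ have opposite signs and modulus at least $c_1d/2$. By continuity, the signs are eventually constant. Orienting $v$ suitably gives the last claim for $x=0$, and the Lipschitz bound extends it to all $x$. ∎

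**Lemma A.3 (Level Sets Are Translates).** *Under the hypotheses of Lemma A.2, (3) holds for $v$, some smooth $B$, and a Lipschitz function $w$ obtained from $z$ by a diffeomorphism of $\mathbb R$.*

*Proof.* **Step 1: restriction to lines.** Write $x=x'+rv$ and $\theta=\theta'+\tau v$, with $x',\theta'\perp v$. Let $\varphi$ be bounded and continuous. By Lemma A.2, $G_{\varphi\circ z}=\kappa(\tau)$ for some function $\kappa$. Thus, for every $\theta'$,
$$\int e^{\langle\theta',x'\rangle}\Big[\int\big(\varphi(z(x'+rv))-\kappa(\tau)\big)e^{\tau r}\mu(x'+rv)\,dr\Big]dx'=0.$$
The bracket is continuous in $x'$ and has Gaussian decay. It vanishes by uniqueness of the Laplace transform. This proves:

(∗) For each $\tau$, the law of $z(x'+rv)$, when $r$ has density proportional to $e^{\tau r}\mu(x'+rv)$, does not depend on $x'$.

**Step 2: the level sets.** Put $R(x',s)=\sup\{r:z(x'+rv)<s\}$. It is finite, and $z(x'+R(x',s)v)=s$. It is also the supremum of the nonempty bounded open set $J=\{r:s-1<z(x'+rv)<s\}$. Hence
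$$R(x',s)=\lim_{\tau\to\infty}\tau^{-1}\log\int_Je^{\tau r}\mu(x'+rv)\,dr.$$
By (∗), the ratio of these integrals for two values of $s$ does not depend on $x'$. So $R(x',s)=h(x')+b(s)$, with $b$ nondecreasing.

The Lipschitz bound gives $R(x'',s)\le R(x',s+C|x''-x'|)$. Exchanging $x'$ and $x''$ as well, we get
$$|h(x'')-h(x')|\le b(s+C|x''-x'|)-b(s).$$
Choosing $s$ to be a continuity point of $b$ shows that $h$ is continuous.

The graph of $h+b(s)$ is a closed subset of the hypersurface $\{z=s\}$. It is open in that hypersurface by invariance of domain. The hypersurface is connected, because the complete flow of $\nabla z/|\nabla z|^2$ identifies $\mathbb R^N$ with $\{z=s\}\times\mathbb R$. So the graph is the whole level set. It follows that $b$ is a bijection and $z=f(w)$, where $f=b^{-1}$ and $w=r-h(x')$.

**Step 3: smoothness and the density.** The function $f$ is a restriction of $z$ to a line, so it is smooth. At a level where $f'\ne0$, the implicit function theorem shows that $h$ is smooth. Then $\nabla z=f'(w)\nabla w$ shows that $f'$ never vanishes.

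The gradient of $w$ is constant along $v$ and equals $\nabla z/f'(0)$ on $\{w=0\}$. Hence $w$ is Lipschitz. Finally, (∗) with $\tau=0$ gives $\mu=\alpha(x')e^{-B(w)}$ with $B$ smooth. Differentiating along $v$ gives (3). ∎

*Proof of Theorem 1.* Fix $i$. By Lemma A.1, $\nabla G_{\varphi\circ z_i}$ lies in the span of $\{\nabla\hat z_a:a\in\mathrm{Pa}(j)\}$ for every $j\in\mathrm{Ch}(i)$. The vectors $\nabla\hat z_a$ are independent, so Sparse Connectivity places it in $\mathbb R\nabla\hat z_i$.

Lemmas A.2 and A.3 now give $v_i$ and (3). Some $G_{\varphi\circ z_i}$ is nonconstant and analytic, so its gradient is nonzero on a dense set. Thus $\nabla\hat z_i$ is parallel to $v_i$ everywhere. The $v_i$ are independent because $\hat z$ is a submersion.

For the converse, let $n=1$ and write $x=x_0+wv$ with $w(x_0)=0$. Lebesgue measure is a product in these coordinates, and (3) gives $\mu=\alpha(x_0)e^{-B(w)}$. The posterior density of $w$ is then proportional to $e^{-B(w)+w\langle v,y\rangle/t}$. So $\hat z(y)=\langle v,y\rangle$ satisfies (2). ∎

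### A.2 Proof for Theorem 2

**Lemma A.4 (Two Concepts at One Level).** *Assume the tail condition. If $(v,w,B)$ and $(\tilde v,\tilde w,\tilde B)$ satisfy (3) with the same $t$, then $\partial_{\tilde v}^2w=0$.*

*Proof.* Along a line in direction $v$, $-\log\mu$ equals $B(w)$ plus a constant. So for large $|r|$, $B(r)$ lies between two positive multiples of $r^2$. The same holds for $\tilde B$. Put $\beta=B''$ and $\tilde\beta=\tilde B''$.

Fix $x_0$. At the point $x_0+rv+s\tilde v$ we have $w=r+h(s)$ and $\tilde w=s+k(r)$, for smooth functions $h$ and $k$. Computing $\partial_r\partial_s\log\mu$ in both orders gives
$$\beta(w)\,h'(s)=\tilde\beta(\tilde w)\,k'(r).\tag{7}$$
Suppose $h''\not\equiv0$, and choose $s_0$ with $h'(s_0)h''(s_0)\ne0$.

**Step 1: $\beta$ is constant.** Let $\beta(w_0)\ne0$. Near $(r,s)=(w_0-h(s_0),s_0)$, all four factors in (7) are nonzero. Put $\ell=\log|\beta|$ and $\tilde\ell=\log|\tilde\beta|$. Apply $\partial_r\partial_s\log|\cdot|$ to (7), and divide the result by (7):
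$$(\ell''/\beta)(w)=(\tilde\ell''/\tilde\beta)(\tilde w).$$
The Jacobian determinant of $(w,\tilde w)$ is $1-h'k'$. Its $s$-derivative is nonzero, so it is nonzero on a dense subset of the neighborhood. Hence $\ell''/\beta$ is constant near $w_0$.

On each component of the nonempty set $\{\beta\ne0\}$, we therefore have $\ell''=\lambda\beta$ for a constant $\lambda$. At a finite endpoint, $\ell$ would tend to $-\infty$ with $\ell''$ bounded, which is impossible. So $\beta$ has no zeros. It is positive by the growth of $B$, and $\ell$ is convex or concave on $\mathbb R$.

A nonconstant convex $\ell$ makes $B$ grow at least exponentially in one direction. A nonconstant concave $\ell$ makes $B$ grow at most linearly in one direction. Both contradict quadratic growth, so $\beta$ is a positive constant.

**Step 2: contradiction.** If $k''\not\equiv0$, the symmetric argument shows that $\tilde\beta$ is constant. Otherwise $k'$ is a constant, nonzero by (7), and varying $r$ in (7) again shows that $\tilde\beta$ is constant. In both cases (7) forces $h'$ to be constant, a contradiction. ∎

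*Proof of Theorem 2.* The converse was proved in Section 5. Suppose the graph survives at distinct levels $t_1,\dots,t_M$, with $M\ge1$.

**Step 1: a common parametrization.** Theorem 1 gives pairs $(v_{il},w_{il})$ for $i\in[n]$ and $l\in[M]$. Put $w_i=w_{i1}$. Since $w_i$ is a diffeomorphic function of $w_{il}$, we have $\partial_{v_{il}}w_i=\kappa(w_i)$ for some nowhere vanishing $\kappa$. Differentiating along $v_{i1}$ gives
$$\kappa'(w_i)=\partial_{v_{il}}\partial_{v_{i1}}w_i=0 .$$
After rescaling $v_{il}$, (3) thus holds at level $t_l$ for $v_{il}$, $w_i$ and some $B_{il}$.

**Step 2: the concepts are affine along $V$.** Let $V_k=\operatorname{span}\{v_{il}:i\in[n],\,l\le k\}$ and $V=V_M$. Lemma A.4, applied at level $t_l$, gives $\partial^2_{v_{jl}}w_i=0$ for all $i,j,l$. Choose a basis of $V$ among the $v_{jl}$. On each coset of $V$, $w_i$ is affine in each coordinate, hence a polynomial. Being Lipschitz, it is affine on the coset.

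The function $u\mapsto w_i(x+u)-w_i(x'+u)$ is bounded on $V$, so the slope is the same on all cosets. Therefore
$$\nabla w_i(x)=f_i+g_i(x),$$
where $f_i\in V$ is constant and $g_i(x)\in V^\perp$ is constant on cosets. By the definition of $q$, $\dim V^\perp\ge q$. Since $q\ge1$, some $g_{i_0}$ is nonzero on some coset.

**Step 3: each level adds a dimension.** Fix $0<s<\min_l1/t_l$. By the tail condition, $p(x)e^{-s|x|^2/2}$ attains its maximum over that coset at some point $x$. Let $H=-\nabla^2\log p(x)$. Split its restriction to $V$ as $A+K$, with $A:V\to V$ and $K:V\to V^\perp$. Maximality gives $A\succeq-sI$, so $R_l=(A+I/t_l)^{-1}$ exists.

The gradient of the second identity in (3) at $x$ is
$$(H+I/t_l)\,v_{il}=\beta_{il}\,(f_i+g_i),\qquad \beta_{il}=B_{il}''(w_i(x)).$$
Its $V$-component gives $v_{il}=\beta_{il}R_lf_i$, so $\beta_{il}\neq0$. Its $V^\perp$-component then gives
$$KR_lf_i=g_i\quad\text{for every }l.$$
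For $l<k$, the resolvent identity yields
$$R_kR_lf_i=\frac{R_lf_i-R_kf_i}{1/t_k-1/t_l}\in V_k\cap\ker K.$$
Thus $R_k$ maps $V_{k-1}$ injectively into $V_k\cap\ker K$. This is a proper subspace of $V_k$, because $KR_kf_{i_0}=g_{i_0}\neq0$. Hence $\dim V_k\ge\dim V_{k-1}+1$.

Since $\dim V_1=n$, we conclude that $n+M-1\le\dim V\le N-q$. ∎

### A.3 Proof for Theorem 3

**Step 1: the lower bound.** Write $z=z_i$ and $k=\delta(z)$. Choose independent minimal edits $x_1-y,\dots,x_k-y$ at a common point $y$. Let $S_l=\{z\ge z(x_l)\}$ if $z(x_l)>z(y)$, and $S_l=\{z\le z(x_l)\}$ otherwise. Then $x_l$ is the unique point of $S_l$ nearest to $y$.

Since $\nabla z\neq0$, every neighborhood of $x_l$ meets $S_l$ in positive measure. Outside such a neighborhood, the points of $S_l$ are farther from $y$ by a fixed margin. The weight $e^{-|x-y|^2/2t}$ therefore gives, as $t\to0$,
$$\mathbb E[X\mid X_t=y,\,X\in S_l]\to x_l,\qquad \mathbb E[X\mid X_t=y]\to y.$$
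By (4), the vectors $\nabla G_{1_{S_l}}(y)$ are independent for all small $t$. Their Gram determinant is analytic in $t$, so its zeros form a discrete set. Outside this set, Lemma A.1 gives $|\widehat{\mathrm{Pa}}(j)|\ge k$ for all $j\in\mathrm{Ch}(i)$. Take the union of these sets over $i$.

**Step 2: genericity.** For small $\tau$, let $x(\tau)$ be the solution near $y$ of $x=y+\tau\nabla z(x)$. For $s$ near $z(y)$, every nearest point of $\{z=s\}$ is close to $y$, and it lies on this curve by the Lagrange condition. Since $z$ is strictly increasing along the curve, each $x(\tau)-y$ with $\tau$ small is a minimal edit.

Hence $\delta(z)=N$ whenever $\det[x'(0),\dots,x^{(N)}(0)]\ne0$. Implicit differentiation shows that this determinant is a polynomial in the derivatives of $z$ at $y$ of orders $1,\dots,N$. To see that the polynomial is nonzero, let $z$ be quadratic near $y$, with gradient $\mathbf 1$ and Hessian $\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, where the $\lambda_a$ are distinct. Then $x_a(\tau)-y_a=\tau/(1-\tau\lambda_a)$, and the determinant is a nonzero multiple of a Vandermonde determinant. ∎

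### A.4 Proof for Theorem 4

Suppose the levels in question have an accumulation point in $[0,\infty)$. We show that every concept is linear.

**Step 1: a first-order expansion.** Fix $j$ and $y$, and put $P=\mathrm{Pa}(j)$. Take $\pi$ from second-order variability at $z_P(y)$, and let $F_t=\mathbb E[\pi(Z_P)\mid X_t=\cdot\,]$. By Lemma A.1, $DF_t(y)$ has rank at most $|P|$ at the given levels. If they accumulate at a positive level, analyticity extends this bound to all $t$. In either case it holds along a sequence $t\to0$.

The function $F_t$ is the ratio of the heat flows of $p\cdot(\pi\circ z_P)$ and $p$. Both initial functions are smooth and integrable, so the flows are smooth up to $t=0$. Thus $F_t=\pi\circ z_P+tF'+O(t^2)$ in $C^1$ near $y$, where
$$F'=\tfrac12\sum_{a,b\in P}\langle\nabla z_a,\nabla z_b\rangle\,\partial_{ab}\pi+\sum_{a\in P}\big(\tfrac12\Delta z_a+\langle\nabla\log p,\nabla z_a\rangle\big)\partial_a\pi .$$

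Let $e$ be orthogonal to all $\nabla z_a(y)$, $a\in P$. Then $\partial_eF_t(y)/t\to\partial_eF'(y)$. Along $|P|$ other fixed directions, the derivatives of $F_t$ tend to the independent vectors $\partial_a\pi$. The rank bound forces $\partial_eF'(y)$ into their span. By second-order variability, $\partial_e\langle\nabla z_a,\nabla z_b\rangle=0$ at $y$ for all $a,b\in P$.

**Step 2: straight gradient lines.** By Step 1, $\nabla|\nabla z_i|^2$ lies in the span of $\{\nabla z_a:a\in\mathrm{Pa}(j)\}$ for each $j\in\mathrm{Ch}(i)$. By Sparse Connectivity, $\nabla^2z_i\,\nabla z_i$ is parallel to $\nabla z_i$.

Put $\nu=\nabla z_i/|\nabla z_i|$. It follows that $D\nu$ is symmetric and $(D\nu)\nu=0$, so the integral curves of $\nu$ are complete straight lines. Differentiating $(D\nu)\nu=0$ gives $\partial_\nu D\nu=-(D\nu)^2$ along these lines. A nonzero eigenvalue would blow up in finite forward or backward time. Hence $D\nu=0$, and $z_i$ is linear. ∎
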